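\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\gap}{\operatorname{gap}}

\title{Finite Markov Control Models Subject to Total Variation Ambiguity of
Arbitrary Radii Are Solvable in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted minimax control with finitely many states and controls, when
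each transition distribution is known only up to a total variation ball. Every
state--control pair has its own radius, and the discount factor is part of the
input.

First, we show that the dynamic programming equation can be solved exactly with a
number of arithmetic operations and linear programs that is polynomial in the
number of state--control pairs alone. With the recent strongly polynomial
algorithm for linear programming, this gives a strongly polynomial algorithm.
The published bounds that we know of depend on the discount factor or on the bit
length of the data. Second, we prove the same result when the balls have
restricted supports and the costs depend on the next state, provided that the
number of distinct combinations of support and next-state cost is bounded by a
constant. Finally, for rational data and under the same condition, we compute
Blackwell optimal and average cost optimal strategies in strongly polynomial time.
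\end{abstract}

\section{Introduction}
A strategy obtained by dynamic programming is only as reliable as the transition
distributions used to compute it. Minimax control accounts for errors in these
distributions by letting an opponent choose them from a prescribed set
\cite{Iy,NE}. Tzortzis, Charalambous and Charalambous \cite{TCC} take this set to
be a total variation ball about a nominal distribution. Their infinite horizon
theorem, stated for a single radius $R$, characterizes the minimax value as the
fixed point of a contraction whose modulus is the discount factor $\alpha$. It
thus gives the value as a limit, at a rate that deteriorates as $\alpha\to1$. For
finite models they also propose a policy iteration algorithm, with no bound on
the number of iterations.

The objective of this paper is to replace that limit, for finite models, by an
exact computation whose length is bounded independently of the discount factor,
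the radii, the costs and the nominal probabilities. We allow a different radius
at every state--control pair, as is needed when different rows of the kernel are
estimated from different amounts of data.

Previous work gives two kinds of bounds. For a \emph{fixed} discount factor, Ye
\cite{Ye} and Hansen, Miltersen and Zwick \cite{HMZ} proved strongly polynomial
bounds for ordinary control problems and turn-based stochastic games. Asadi,
Chatterjee, Montaseri and Shafiee \cite{ACMS}, following \cite{ACG}, obtained such
a bound for total variation balls, and Zhong and Ye \cite{ZY} improved it. These
bounds grow at least like $1/(1-\alpha)$. For a discount factor given in binary,
Suilen and P\'erez \cite{SP} solve all state--control rectangular polyhedral
models in polynomial time. Their number of arithmetic operations depends on the
bit length of the data.

Linear programming has recently been shown to be strongly polynomial
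(Theorem~\ref{thm:LP}), which settles the problem without ambiguity. That result
does not apply directly here. The minimax Bellman inequalities are not convex, and
the size of the exact linear program of \cite{ZY} grows with $1/(1-\alpha)$. For
arbitrary radii we know of no earlier polynomial bound that is free of both the
discount factor and the bit length.

Section~\ref{sec:main} describes the model and the results.
Section~\ref{sec:max} recalls the maximizing distribution in the form that we
need. Section~\ref{sec:minimax} develops the algorithm and proves the main
theorem, and Section~\ref{sec:ex} gives two examples.

\subsection{Discussion of the Main Results}\label{sec:main}

\subsubsection{The Control Model}
The model has the following elements.

(a) \emph{States and controls.} The state space $\X$ has $n$ elements, and each
control set $\U(x)$ is finite and nonempty. The set $\K$ of feasible pairs
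$e=(x,u)$ has $m$ elements. We assume $m\ge2$.

(b) \emph{Profiles.} There are $k$ profiles $(S_j,h_j)$, each consisting of a
nonempty set $S_j\subseteq\X$ of admissible next states and a function
$h_j:S_j\to\R$. Each $e\in\K$ is assigned a profile $j(e)$.

(c) \emph{Costs.} Using $e$ and moving to $z$ costs $f_e+h_{j(e)}(z)$, where
$f_e\in\R$. Costs are discounted by $\alpha\in(0,1)$.

(d) \emph{Ambiguity.} Each $e$ has a nominal distribution $Q^o_e$ on $S_{j(e)}$
and a radius $R_e\in[0,2]$. The true distribution lies in
\[
{\bf B}_e=\Big\{Q\in{\cal M}_1(S_{j(e)}):\ \sum_z|Q(z)-Q^o_e(z)|\le R_e\Big\},
\]
where ${\cal M}_1(S)$ is the set of probability vectors on $S$.

The finite, infinite horizon model of \cite{TCC} is the case $k=1$, $S_1=\X$,
$h_1=0$, $R_e\equiv R$. Unrestricted balls with arbitrary radii still have $k=1$.
A bounded $k$ also covers, for instance, a bounded set of controls, each with its
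own admissible next states and its own next-state cost.

The dynamic programming operator is
\begin{equation}\label{eq:T}
(Tv)(x)=\min_{e=(x,u)\in\K}\Big\{f_e+\max_{Q\in{\bf B}_e}
Q\cdot(h_{j(e)}+\alpha v)\Big\}.
\end{equation}
It is an $\alpha$-contraction in the maximum norm $\|\cdot\|$. Its fixed point
$v_\infty$ is the minimax value, and the minimizers and maximizers in
\eqref{eq:T} at $v_\infty$ form an optimal stationary strategy $g^*$ and a
maximizing kernel $Q^*$ \cite{Iy,NE}. To \emph{solve} the model is to compute
$v_\infty$, $g^*$ and $Q^*$ exactly.

\subsubsection{Strongly Polynomial Dynamic Programming}
An algorithm is \emph{strongly polynomial} if its number of arithmetic operations
and comparisons is polynomial in the number of input numbers and, on rational
input, all intermediate numbers have polynomial bit length.

Our main result, Theorem~\ref{thm:main}, states that for every fixed $k$ the model
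can be solved with $m^{O(1)}$ arithmetic operations and $m^{O(1)}$ linear programs
of dimension $m^{O(1)}$. The exponents depend only on $k$. The model is therefore
solvable in strongly polynomial time, by the following theorem, which we use as a
black box.

\begin{theorem}[OpenAI, 2026; see \cite{LP}]\label{thm:LP}
Linear programming has a strongly polynomial algorithm.
\end{theorem}

Corollary~\ref{cor:avg} extends the result, for rational data and fixed $k$, to
Blackwell and average cost optimality. We do not obtain a strongly polynomial
bound when $k$ is unbounded. That case, which the bounds of \cite{ACMS,SP} do
address, contains all discounted turn-based stochastic games
(Remark~\ref{rem:games}).

The proof starts from the fact that the maximizer sends all the mass it moves to a
worst state of the profile. If the $k$ worst values are frozen at
$\theta\in\R^k$, the remaining game is solved by fewer than $2kn$ ordinary control
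problems. With unequal radii the optimal choices of both players depend on
$\theta$, and bisection on $\theta$ is not strongly polynomial. We instead run the
computation at the unknown true value of $\theta$, by Megiddo's parametric search
\cite{Me}; see \cite{NPT} for several parameters. That method needs a subroutine
that uses $\theta$ only through signs of affine functions, which a black-box
solver need not do. Sections~\ref{sec:scales} and~\ref{sec:hidden} construct such
a subroutine.

\section{Maximization over a Total Variation Ball}\label{sec:max}
Let $\Sigma$ be finite, $\mu\in{\cal M}_1(\Sigma)$, $R\in[0,2]$ and $\rho=R/2$.
Write $|q|$ for the total mass of a nonnegative vector $q$, and for
$\ell\in\R^\Sigma$ put
\[
{\cal Q}=\{q:\ 0\le q\le\mu,\ |q|=1-\rho\},\qquad
H(\ell)=\max_{q\in{\cal Q}}q\cdot\ell .
\]
For a linear order $\sigma$ on $\Sigma$, let $q^\sigma\in{\cal Q}$ be what remains
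of $\mu$ after the first $\rho$ units of mass in that order are removed:
\[
q^\sigma(z)=\Big(\mu(z)-\Big(\rho-\sum_{y<_\sigma z}\mu(y)\Big)^+\Big)^+ .
\]
We say that $\sigma$ \emph{sorts} $\ell$ if $y<_\sigma z$ implies
$\ell(y)\le\ell(z)$. Part (b) of the next lemma is the known water-filling
solution \cite{CTLC,Iy}.

\begin{lemma}\label{lem:max}
{\rm(a)} Let $q\in{\cal Q}$, $a=(q-q^\sigma)^+$ and $b=(q^\sigma-q)^+$. Then
$|a|=|b|\le\rho$, and $y<_\sigma z$ whenever $a(y)>0$ and $b(z)>0$.

{\rm(b)} If $\sigma$ sorts $\ell$, then $H(\ell)=q^\sigma\cdot\ell$ and
\begin{equation}\label{eq:max}
\max\{\nu\cdot\ell:\ \nu\in{\cal M}_1(\Sigma),\ \|\nu-\mu\|_1\le R\}
=\rho\max_\Sigma\ell+H(\ell).
\end{equation}
The maximum is attained by adding mass $\rho$ to $q^\sigma$ at the last element
of $\sigma$.
\end{lemma}

\begin{proof}
(a) The masses agree because $|q|=|q^\sigma|$. They are at most $\rho$ because
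$a\le\mu-q^\sigma$. If $a(y)>0$, some mass was removed at $y$, so $q^\sigma$
vanishes at every predecessor of $y$. If $b(z)>0$, then $q^\sigma(z)>0$ and
$z\ne y$. Hence $y<_\sigma z$.

(b) By (a), $(q-q^\sigma)\cdot\ell=a\cdot\ell-b\cdot\ell\le0$ for every
$q\in{\cal Q}$. Since $\|\nu-\mu\|_1=2(1-|\min(\nu,\mu)|)$, a probability vector
$\nu$ is in the ball exactly when $\nu=q+\nu'$ with $q\in{\cal Q}$, $\nu'\ge0$ and
$|\nu'|=\rho$. Maximize over $q$ and $\nu'$ separately.
\end{proof}

\begin{remark}\label{rem:osc}
The right side of \eqref{eq:max} is
$\mu\cdot\ell+\rho\max\ell-(\mu-q^\sigma)\cdot\ell$. It equals the expression
$\mu\cdot\ell+\rho(\max\ell-\min\ell)$, used in the recursions of \cite{TCC}, if
and only if $\mu$ gives mass at least $\rho$ to the minimizers of $\ell$. We do not
assume this, and we work with the exact operator \eqref{eq:T}. See
Section~\ref{sec:ex1}.
\end{remark}

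\section{Minimax Stochastic Control with Arbitrary Radii}\label{sec:minimax}
Throughout this section $k$ is fixed. For $e\in\K$ let $\rho_e=R_e/2$, and let
$H_e$ be the function $H$ of Section~\ref{sec:max} for $Q^o_e$ and $R_e$. An
\emph{ordering} $\sigma$ now consists of one linear order on each $S_j$. It
determines $q^\sigma_e$ for every $e$, which we extend by zero to $\X$. We say that
$\sigma$ \emph{fits} $w\in\R^\X$ if, for each $j$, its $j$th order sorts
$h_j+\alpha w$.

\subsection{Dynamic Programming with Frozen Worst Values}
For $\theta\in\R^k$ define
\begin{align*}
(T_\theta v)(x)&=\min_{e=(x,u)}\big\{f_e+\rho_e\theta_{j(e)}
+H_e(h_{j(e)}+\alpha v)\big\},\\
(T^\sigma_\theta v)(x)&=\min_{e=(x,u)}\big\{f_e+\rho_e\theta_{j(e)}
+q_e^\sigma\cdot(h_{j(e)}+\alpha v)\big\}.
\end{align*}
Both are monotone $\alpha$-contractions. Denote their fixed points by $v_\theta$
and $v^\sigma_\theta$. The second operator belongs to an ordinary control problem
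with a substochastic kernel. By Lemma~\ref{lem:max},
$T^\sigma_\theta w\le T_\theta w$, with equality if $\sigma$ fits $w$. Define
$\Phi:\R^k\to\R^k$ by
\[
\Phi_j(\theta)=\max_{z\in S_j}\{h_j(z)+\alpha v_\theta(z)\}.
\]

\begin{lemma}\label{lem:Phi}
The map $\Phi$ is an $\alpha$-contraction, and its fixed point $\theta^*$
satisfies $v_{\theta^*}=v_\infty$.
\end{lemma}

\begin{proof}
Let $t=\|\theta-\theta'\|$. Since $\rho_et+(1-\rho_e)\alpha t\le t$, we have
$T_{\theta'}(v_\theta+t)\le v_\theta+t$. Iterating the monotone map $T_{\theta'}$
gives $v_{\theta'}\le v_\theta+t$. By symmetry $\|v_\theta-v_{\theta'}\|\le t$, so
$\|\Phi(\theta)-\Phi(\theta')\|\le\alpha t$. If $\Phi(\theta^*)=\theta^*$, then
\eqref{eq:max} gives $Tv_{\theta^*}=T_{\theta^*}v_{\theta^*}=v_{\theta^*}$.
\end{proof}

To find $v_\theta$ we apply the strategy iteration of Hoffman and Karp \cite{HK}
on the side of the maximizer.

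\begin{algorithm}[Order Iteration]\label{alg:order}
Choose any ordering $\sigma_0$. For $i=0,1,\dots$, compute
$w_i=v^{\sigma_i}_\theta$ and choose an ordering $\sigma_{i+1}$ that fits $w_i$.
\end{algorithm}

\begin{lemma}\label{lem:order}
For every $\theta\in\R^k$, Algorithm~\ref{alg:order} gives $w_{2kn-2}=v_\theta$.
\end{lemma}

\begin{proof}
Write $v=v_\theta$. From
$T_\theta^{\sigma_{i+1}}w_i=T_\theta w_i\ge T_\theta^{\sigma_i}w_i=w_i$ and
monotonicity we get $w_i\le w_{i+1}\le v$. Put
\[
\varepsilon_i=\alpha\|v-w_i\|,\qquad V_j=h_j+\alpha v,\qquad
W_{i,j}=h_j+\alpha w_i,
\]
so that $0\le V_j-W_{i,j}\le\varepsilon_i$.

Suppose $\varepsilon_i>0$. Let $x$ maximize $v-w_i$, let $e=(x,u)$ attain the
minimum in $(T^{\sigma_i}_\theta w_i)(x)$, and let $j=j(e)$. Let $q$ attain
$H_e(V_j)$. Put $a=(q-q_e^{\sigma_i})^+$, $b=(q_e^{\sigma_i}-q)^+$ and
$\delta=|a|=|b|\le\rho_e$. The common part $\min(q,q_e^{\sigma_i})$ has mass
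$1-\rho_e-\delta\le1-2\delta$. Hence
\[
\varepsilon_i<v(x)-w_i(x)\le q\cdot V_j-q_e^{\sigma_i}\cdot W_{i,j}
\le(1-2\delta)\varepsilon_i+a\cdot V_j-b\cdot W_{i,j}.
\]
It follows that $\delta>0$ and that there are $y,z\in S_j$ with $a(y)>0$,
$b(z)>0$ and
\begin{equation}\label{eq:pair}
V_j(y)-W_{i,j}(z)>2\varepsilon_i .
\end{equation}
In particular $L_i:=V_j(y)-V_j(z)>\varepsilon_i$.

By Lemma~\ref{lem:max}(a), $y$ precedes $z$ in the $j$th order of $\sigma_i$. For
$i\ge1$ this order sorts $W_{i-1,j}$, so
\[
V_j(z)\ge W_{i,j}(z)\ge W_{i-1,j}(z)\ge W_{i-1,j}(y)\ge V_j(y)-\varepsilon_{i-1}.
\]
Thus $L_i\le\varepsilon_{i-1}$ and, by \eqref{eq:pair},
$2\varepsilon_i<\varepsilon_{i-1}$. Whenever $\varepsilon_{i+2}>0$ we therefore
have
\begin{equation}\label{eq:half}
L_{i+2}\le\varepsilon_{i+1}<\varepsilon_i/2<L_i/2 .
\end{equation}

Suppose now that $\varepsilon_{2kn-2}>0$. For each $i=0,2,\dots,2kn-2$, join the
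points $(j,y)$ and $(j,z)$ found at step $i$ by an edge of length $L_i$. This gives
$kn$ edges on at most $kn$ vertices, so there is a cycle, possibly formed by two
parallel edges. By \eqref{eq:half} its longest edge is longer than the others
together. This contradicts the triangle inequality for the real numbers $V_j(z)$.
\end{proof}

\subsection{Locating an Unknown Magnitude}\label{sec:scales}
We shall need to estimate unknown nonnegative numbers that have no a priori
bounds. This is possible because the numbers that bracket them are rational
functions of the data of low degree.

Fix a data vector $\xi\in\R^N$ and an integer $D$, with $N,D\ge2$. The \emph{norm}
of a polynomial is the sum of the absolute values of its coefficients. Call a real
number \emph{$D$-simple} if it equals $F(\xi)/G(\xi)$, where $F,G$ are integer
polynomials of degree at most $D$ and norm at most $2^D$, and $G(\xi)\ne0$. A
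bounded number of field operations on $D$-simple numbers yields an $O(D)$-simple
number. For rational $\xi$, a $D$-simple number has bit length polynomial in $D$
and the bit length of $\xi$.

The next lemma is a multiplicative counterpart of the bounds on the number of
scales of signed sums due to Goemans (see \cite{Ra}) and to \cite{ACG}. Its proof
is a pigeonhole count of the kind used in Siegel's lemma.

\begin{lemma}\label{lem:scales}
If $r_1,\dots,r_L$ are $D$-simple, $r_1\ge2$ and $r_{i+1}\ge r_i^2$ for all $i<L$,
then $L=O(N\log(ND))$.
\end{lemma}

\begin{proof}
By induction $r_i\ge2r_1\cdots r_{i-1}$. So any two of the $2^L$ products
$r_J=\prod_{i\in J}r_i$, $J\subseteq\{1,\dots,L\}$, differ by a factor of at least
$2$. Each product then exceeds the sum of all smaller ones, and the $2^{2^L}$ sums
$\sum_{J\in{\cal J}}r_J$, over families ${\cal J}$ of subsets, are distinct.
Writing $r_i=F_i(\xi)/G_i(\xi)$, we conclude that the integer polynomials
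\[
\sum_{J\in{\cal J}}\ \prod_{i\in J}F_i\prod_{i\notin J}G_i
\]
are distinct. They have degree at most $LD$ and coefficients of absolute value at
most $2^{L(D+1)}$. Counting such polynomials gives
$2^L\le(L(D+1)+2)(LD+1)^N$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:search}
Let $\zeta\ge0$ be unknown, and let $C$ be an integer with $2\le C\le2^D$. Suppose
that a \emph{test} of any $t>0$ returns a $D$-simple number, identified as either
\[
\text{a lower answer $a$ with } t/C\le a\le\zeta,\qquad\text{or}\qquad
\text{an upper answer $b$ with } \zeta\le b\le Ct .
\]
Then $O(N^2\log^2(ND))$ tests and arithmetic operations find $a$ with
$a\le\zeta\le4C^2a$. All numbers used are $O(D)$-simple.
\end{lemma}

\begin{proof}
Put $L=N\log(ND)$. If an upper answer is ever $0$, return $a=0$.

We first obtain a lower answer. Test $t=1$. If this gives an upper answer $b_0$, set
$r=2$ and repeatedly test $b_0/(Cr^2)$. After each upper answer $b$, replace $r$ by
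$b_0/b\ge r^2$. By Lemma~\ref{lem:scales} this ends within $O(L)$ tests.

We now have $0<a\le\zeta\le b$, where $b=\infty$ is allowed, and we proceed in
rounds. In a round, keep $a$ fixed, set $r=2$ and repeatedly test $Car^2$. After
each lower answer $a'$, replace $r$ by $a'/a\ge r^2$. By Lemma~\ref{lem:scales}, an
upper answer $b'\le C^2ar^2$ arrives within $O(L)$ tests. If it arrives at the first
test of the round, then $\zeta\le4C^2a$ and we stop. Otherwise $ar\le\zeta$, and we
replace $(a,b)$ by $(ar,\min(b,b'))$. Both new endpoints are answers to tests, and
their ratio is at most
\[
\min\{b/(ar),\,C^2r\}\le C\sqrt{b/a}.
\]
So $\kappa=b/(C^2a)$ is finite after one round, and each later round replaces it by
at most $\sqrt\kappa$. We stop when $\kappa\le4$. The finite values of $\kappa$
above $4$ are $O(D)$-simple. Applying Lemma~\ref{lem:scales} to them in reverse
order shows that there are $O(L)$ rounds.
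\end{proof}

\subsection{Linear Programming with Unknown Parameters}\label{sec:hidden}

\begin{definition}\label{def:sign}
A \emph{sign procedure} with parameter $\theta\in\R^k$ receives explicit data but
does not receive $\theta$. In one step it may
\begin{itemize}
\item perform a field operation or a comparison on explicit numbers;
\item obtain an optimal basic solution of a linear program with explicit
coefficients;
\item obtain the sign ($-$, $0$ or $+$) at $\theta$ of an affine function with
explicit coefficients.
\end{itemize}
It \emph{computes} a quantity if it outputs an affine function whose value at
$\theta$ is that quantity. It must be correct for every $\theta$ and every choice
of the optimal basic solutions.

The procedure is \emph{polynomial} if its number of steps and the dimensions of
its linear programs are polynomial in the number of data and, for rational data,
all its explicit numbers have polynomial bit length. These bounds must be uniform
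in $\theta$.
\end{definition}

Linear programs are understood to be put in standard form. Asking for a basic
solution is no restriction, since Gaussian elimination converts any optimal
solution into one in strongly polynomial time. Below, inequalities between affine
functions of $\theta$ refer to their values at the given $\theta$.

Let $P=\{y\in\R^m:\ Ay=b,\ y\ge0\}$ be nonempty and bounded, and let
$c=c_0+\sum_{i=1}^k\theta_ic_i$. The explicit data $\xi$ are the $N$ entries of
$A,b,c_0,\dots,c_k$. A minor of order $r$ of a matrix with entries among
$0,\pm1,\pm\xi_i$ is a polynomial in $\xi$ of degree at most $r$ and norm at most
$r!$. By Cramer's rule, all answers passed to Lemma~\ref{lem:search} below are
therefore $D$-simple with $D=N^{O(1)}$.

Our aim is to minimize $c$ over $P$. We first treat nonnegative objectives, and
only approximately.

\begin{lemma}\label{lem:approx}
Let $I\subseteq\{1,\dots,m\}$, and let $p$ be a vector of affine functions of
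$\theta$ that is positive on $I$ and zero elsewhere. A polynomial sign procedure
finds a vertex $y$ of $P$ with $p\cdot y\le8m^4\omega$, where
$\omega=\min_{y'\in P}p\cdot y'$.
\end{lemma}

\begin{proof}
Minimize $\sum_{e\in I}y_e$ over $P$. If the minimum is zero, return the optimal
vertex. Otherwise $\omega>0$. For each $e\in I$, start the search of
Lemma~\ref{lem:search} for $\zeta_e=\omega/p_e$, with $C=m$. While this search is
unfinished, let $t_e$ be its pending test. Once it has finished with
$a_e\le\zeta_e\le4m^2a_e$, let $t_e=8m^3a_e$. The following step produces an answer
for one index. Find a vertex $y$ minimizing $\sum_{e\in I}y_e/t_e$ over $P$.

\emph{Case 1: the minimum is at most $1$.} Use sign queries to find $e\in I$
maximizing $p_ey_e$. Then $\omega\le p\cdot y\le mp_ey_e$, so
$\zeta_e\le my_e\le mt_e$. Thus $my_e$ is an upper answer for $e$. If the search for
$e$ has already finished, then $p\cdot y\le mp_et_e\le8m^4\omega$, and we return
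$y$.

\emph{Case 2: the minimum exceeds $1$.} Find an optimal basic solution of
\[
\min\Big\{\sum_{e\in I}t_e\lambda_e:\ \lambda\ge0,\ \ \lambda_e=0\ (e\notin I),\ \
A^{\top}\pi\le\lambda,\ \ b\cdot\pi\ge1\Big\}.
\]
By duality the choice $\lambda_e=1/t_e$, $e\in I$, extends to a feasible point. So
the optimum exists and is at most $m$, and $\lambda_e\le m/t_e$ for $e\in I$. The
constraints do not involve $t$, so the coordinates of $\lambda$ are $D$-simple. They
also imply $\lambda\cdot y'\ge1$ for all $y'\in P$. Use sign queries to find
$e\in I$ maximizing $\lambda_e/p_e$. Taking for $y'$ a minimizer of $p$ gives
$1\le(\lambda_e/p_e)\omega=\lambda_e\zeta_e$. Hence
$t_e/m\le1/\lambda_e\le\zeta_e$, and $1/\lambda_e$ is a lower answer for $e$. The
search for $e$ is unfinished, since otherwise $t_e/m=8m^2a_e>\zeta_e$.

Each step either returns a suitable vertex or advances one of at most $m$ searches.
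Lemma~\ref{lem:search} bounds the number of steps and the sizes of the $t_e$.
\end{proof}

For $y\in P$ write $\gap(y)=c\cdot y-\min_{y'\in P}c\cdot y'$. The next lemma
shrinks the gap by a constant factor, using problems with one parameter fewer.

\begin{lemma}\label{lem:improve}
Let $k\ge1$. Suppose that a polynomial sign procedure finds an optimal vertex of
every problem of the above form with $k-1$ parameters. Then, given a vertex $y$ of
$P$, a polynomial sign procedure finds a vertex $y^+$ with
$\gap(y^+)\le\frac{15}{16}\gap(y)$.
\end{lemma}

\begin{proof}
Consider the convex function
\[
\Psi(\tau)=\min\{c\cdot y':\ y'\in P,\ c_k\cdot(y'-y)=\tau\}.
\]
Its domain $[\tau_{\min},\tau_{\max}]$ contains $0$ and is found by two linear
programs. On each slice of $P$ the term $\theta_kc_k\cdot y'$ is constant. So for
explicit $\tau$ the hypothesis yields an optimal vertex $y(\tau)$ of the slice, and
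$\Psi(\tau)=c\cdot y(\tau)$.

The smallest face of $P$ containing $y(\tau)$ is a vertex or an edge that crosses
the slice. It consists of the points of $P$ that vanish wherever $y(\tau)$ does.
Let $[\tau^-,\tau^+]$ be the range of $c_k\cdot(y'-y)$ on this face. The endpoints
of the face are found by two linear programs, and $\tau^\pm$ are $D$-simple because
these endpoints are vertices of $P$. Either $\tau^-=\tau=\tau^+$ or
$\tau^-<\tau<\tau^+$. In the second case $\Psi$ is affine on $[\tau^-,\tau^+]$: it
is convex, lies below the affine cost along the edge, and equals that cost at an
interior point.

Let $\zeta$ be the smallest minimizer of $\Psi$ on $[0,\tau_{\max}]$. We answer a
test $t>0$, with $C=2$, as follows. If $2t\ge\tau_{\max}$, then $\tau_{\max}$ is an
upper answer. Otherwise compare $\Psi(t)$ and $\Psi(2t)$.
\begin{itemize}
\item If $\Psi(2t)<\Psi(t)$, then $\Psi$ is strictly decreasing up to $t$, and hence
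up to $t^+$. So $t\le t^+\le\zeta$, and $t^+$ is a lower answer.
\item If $\Psi(2t)\ge\Psi(t)$, then $\Psi$ is nondecreasing from $2t$ on, and hence
from $(2t)^-$ on. So $\max\{0,(2t)^-\}$ is an upper answer.
\end{itemize}
Lemma~\ref{lem:search} gives $a$ with $a\le\zeta\le16a$. By convexity,
$\Psi(a)-\Psi(\zeta)\le\frac{15}{16}(\Psi(0)-\Psi(\zeta))$.

Repeat this on $[\tau_{\min},0]$ with the sign of $\tau$ reversed. One of the two
intervals contains a global minimizer of $\Psi$, and $\Psi(0)\le c\cdot y$. So the
cheaper of the two resulting slice vertices has gap at most $\frac{15}{16}\gap(y)$.
Let $y^+$ be the cheaper endpoint of its face.
\end{proof}

To pass from approximate to exact optimization, we learn the magnitudes of the
optimal reduced costs one at a time. Measuring progress by such irreversible events
is in the spirit of Tardos \cite{Ta} and Vavasis and Ye \cite{VY}.

\begin{proposition}\label{prop:hidden}
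For every fixed $k$, a polynomial sign procedure finds a vertex of $P$ that
minimizes $c$.
\end{proposition}

\begin{proof}
For $k=0$ this is one linear program. Let $k\ge1$ and argue by induction, so that
Lemma~\ref{lem:improve} is available. By duality there is $s\ge0$ with
$\gap(y)=s\cdot y$ for all $y\in P$. Fix such an $s$. It is used only in the
analysis.

The procedure keeps positive bounds $\beta_e\ge s_e$, each an affine function of
$\theta$ or $\infty$, and a set $I\subseteq\{e:\beta_e<\infty\}$. Initially all
bounds are $\infty$ and $I$ is empty. Call $e$ \emph{resolved} if
$\beta_e\le32m\,s_e$. The bounds will never increase, so a resolved index stays
resolved. We maintain the invariant that $I$ contains every resolved index.

In one pass, let $p_e=\beta_e$ for $e\in I$ and $p_e=0$ otherwise, and let $\omega$
be the minimum of $p$ over $P$. Find a vertex $y$ with $p\cdot y\le8m^4\omega$ by
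Lemma~\ref{lem:approx}. Find $y^+$ by Lemma~\ref{lem:improve}, and put
$\gamma=16\,c\cdot(y-y^+)$. Then
\[
\gamma/16\le s\cdot y\le\gamma .
\]
If $\gamma=0$, return $y$. Otherwise there are two cases.

\emph{Case 1: $p\cdot y\le\gamma/32$.} For every $e$ with $y_e>0$, replace $\beta_e$
by $\min\{\beta_e,\gamma/y_e\}$, which is still at least $s_e$. Then reset $I$ to
$\{e:\beta_e<\infty\}$, so that the invariant holds. For the old set $I$ we have
\[
\sum_{e\notin I}s_ey_e\ge s\cdot y-p\cdot y\ge\gamma/32 .
\]
So some $e$ outside the old $I$ has $s_ey_e\ge\gamma/(32m)$. This index was not
resolved before the pass, and it is resolved now.

\emph{Case 2: $p\cdot y>\gamma/32$.} Then $\omega>0$ and $\gap(y)<256m^4\omega$.
Starting from $y$, apply Lemma~\ref{lem:improve} $i$ times, where $i=O(\log m)$ is
the least integer with $(16/15)^i\ge2^{13}m^6$. This gives a vertex $\bar y$ with
\[
s\cdot\bar y<\frac{\omega}{32m^2}\le\frac{p\cdot\bar y}{32m^2}.
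\]
Find $e\in I$ maximizing $p_e\bar y_e$. Then
$s_e\bar y_e<\beta_e\bar y_e/(32m)$, so $e$ is not resolved. Delete $e$ from $I$.

Case 1 occurs at most $m$ times, and Case 2 at most $m$ times in a row. So the
procedure returns an optimal vertex within $(m+1)^2$ passes. Every finite $\beta_e$
has the form $16\,c\cdot(y-y^+)/y_e$ for two vertices of $P$, so bit lengths do not
accumulate from pass to pass. The recursion has fixed depth $k$. Each level makes
polynomially many calls to the next, on a polytope with one more equation whose
right side is $N^{O(1)}$-simple. Hence the procedure is polynomial.
\end{proof}

\subsection{Exact Solution of the Dynamic Programming Equation}

\begin{lemma}\label{lem:eval}
A polynomial sign procedure, with the control model as its data, computes
$v_\theta$ and $\Phi(\theta)$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:order}. For a given ordering $\sigma$, the control problem
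defined by $T_\theta^\sigma$ is the linear program
\[
\min\sum_{e\in\K}\big(f_e+q^\sigma_e\cdot h_{j(e)}+\rho_e\theta_{j(e)}\big)y_e,
\qquad
\sum_{u\in\U(z)}y_{(z,u)}-\alpha\sum_{e\in\K}q_e^\sigma(z)y_e=1\quad(z\in\X),
\qquad y\ge0 .
\]
Its feasible set is nonempty, bounded and independent of $\theta$. Its vertices
correspond to deterministic stationary strategies, and an optimal vertex gives a
strategy that is optimal from every state \cite[Section 6.9]{Pu}.
Proposition~\ref{prop:hidden} finds such a strategy. Solving its evaluation
equations expresses $v_\theta^\sigma$ as an affine function of $\theta$, and sign
queries then give an ordering that fits it.

By Lemma~\ref{lem:order}, fewer than $2kn$ rounds produce $v_\theta$. Further sign
queries give $\Phi(\theta)$. Only the ordering is carried from one round to the
next, so bit lengths remain polynomial.
\end{proof}

The last step applies Megiddo's method \cite{Me} to one coordinate at a time.
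Recursion on the coordinates of a contraction is standard; see, e.g., \cite{SS}.

\begin{lemma}\label{lem:fixed}
Let $k$ be fixed, and let $\Phi:\R^k\to\R^k$ be an $\alpha$-contraction in the
maximum norm that is computed by a polynomial sign procedure ${\cal A}$. Then a
polynomial procedure without parameters finds the fixed point of $\Phi$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being empty. Write $\theta=(\eta,t)$ with
$\eta\in\R^{k-1}$. The function $t\mapsto\Phi_k(\eta,t)-t$ is strictly decreasing
and has a unique zero $t(\eta)$. From
\[
|t(\eta)-t(\eta')|\le\alpha\max\{\|\eta-\eta'\|,\ |t(\eta)-t(\eta')|\}
\]
we get $|t(\eta)-t(\eta')|\le\alpha\|\eta-\eta'\|$. So
$\widetilde\Phi(\eta)=(\Phi_j(\eta,t(\eta)))_{j<k}$ is an $\alpha$-contraction. We
construct a polynomial sign procedure with parameter $\eta$ that computes $t(\eta)$.

Simulate ${\cal A}$ at $(\eta,t(\eta))$. Suppose it asks for the sign of
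$\ell(\eta)+\lambda t$, with $\ell$ affine. If $\lambda=0$, this is a query about
$\eta$. Otherwise put $t_0=-\ell(\eta)/\lambda$. The sign of $t(\eta)-t_0$ is that
of $\Phi_k(\eta,t_0)-t_0$. We obtain it from a separate run of ${\cal A}$ at
$(\eta,t_0)$, all of whose queries are affine in $\eta$. If this sign is zero,
output $t_0$. Otherwise answer the query and continue.

Suppose the simulation reaches its end, and outputs $\ell_1(\eta)+\lambda_1t$ for
$\Phi_k$. Every query involving $t$ had a nonzero answer. The same run is therefore
a valid run of ${\cal A}$ at $(\eta,t)$ for all $t$ near $t(\eta)$. Hence
$\Phi_k(\eta,t)=\ell_1(\eta)+\lambda_1t$ for these $t$, and
$|\lambda_1|\le\alpha<1$. Output $t(\eta)=\ell_1(\eta)/(1-\lambda_1)$.

One more run of ${\cal A}$ now computes $\widetilde\Phi(\eta)$. The number of steps
is at most a constant times the square of that of ${\cal A}$. Each new coefficient
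comes from a bounded number of operations on coefficients produced by ${\cal A}$,
whose bit lengths are bounded uniformly in $\theta$. So the new procedure is
polynomial. By induction we find the fixed point $\eta^*$ of $\widetilde\Phi$. We
then compute $t(\eta^*)$, answering the queries directly, and return
$(\eta^*,t(\eta^*))$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge1$. Consider the finite control model of Section~\ref{sec:main} with at
most $k$ profiles, arbitrary radii $R_e\in[0,2]$ and arbitrary discount factor
$\alpha\in(0,1)$.

{\rm(1)} A deterministic algorithm computes $v_\infty$, an optimal stationary
strategy $g^*$ and a maximizing kernel $Q^*$ exactly. It uses $m^{O(1)}$ field
operations and comparisons and solves $m^{O(1)}$ linear programs of dimension
$m^{O(1)}$. On rational input, all numbers that it computes or passes to the solver
have polynomial bit length. The polynomials depend only on $k$.

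{\rm(2)} The model is solvable in strongly polynomial time. In particular, this
holds for unrestricted total variation balls with arbitrary radii $R(x,u)$ and costs
$f(x,u)$.
\end{theorem}

\begin{proof}
(1) The model has $O(m^2)$ data, since $n\le m$. Lemmas~\ref{lem:Phi},
\ref{lem:eval} and~\ref{lem:fixed} give $\theta^*$ within the stated bounds. Running
the procedure of Lemma~\ref{lem:eval} at this explicit value gives
$v_{\theta^*}=v_\infty$. Choose an ordering that fits $v_\infty$.
Lemma~\ref{lem:max}(b) then gives $Q^*$, and minimization in \eqref{eq:T} gives
$g^*$.

(2) Solve the linear programs by Theorem~\ref{thm:LP}.
\end{proof}

\begin{remark}\label{rem:games}
With $k$ unbounded, the model contains every turn-based stochastic game with
discount factor $\beta\in(0,1)$; compare the reduction for $L_\infty$ balls in
\cite{ACG}. Take $\alpha=(1+\beta)/2$, so that $\alpha^2\ge\beta$. Turn each move of
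the game into a state with radius $0$ and with the cost of the move divided by
$\alpha$. This state follows the transition law of the move with probability
$\beta/\alpha^2$, and otherwise enters a cost-free absorbing state. At a position of
the minimizer, the controller chooses a move at no cost. At a position of the
maximizer there is one cost-free control, with radius $2$ and with the available
moves as its admissible next states. Then \eqref{eq:T} reduces to the equation of
the game. Removing the bound on $k$ from Theorem~\ref{thm:main} would thus solve
these games in strongly polynomial time, which to our knowledge is open.
\end{remark}

\subsection{Blackwell and Average Cost Optimality}
Because the operation count does not depend on $\alpha$, we may take $\alpha$
extremely close to $1$. Explicit thresholds of the following kind are known for
robust models \cite{GP}. We derive one that is computable in strongly polynomial
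time. The \emph{average cost} is the upper limit of the expected cost per stage.

\begin{corollary}\label{cor:avg}
Fix $k$, and let the costs, radii and nominal probabilities be rational, given by
their numerators and denominators. In strongly polynomial time one can compute
$\alpha_0<1$ and a pair $(g^*,Q^*)$ that is optimal for every
$\alpha\in[\alpha_0,1)$. This pair is a saddle point for the average cost from
every initial state. No recurrence assumption is needed.
\end{corollary}

\begin{proof}
Let $\Delta$ be twice the product of all denominators, and let $F\ge1$ be an integer
bounding the absolute values of all numerators. Put $W=10nF\Delta^3(3\Delta)^n$ and
$\alpha_0=1-1/W$. Apply Theorem~\ref{thm:main} at $\alpha_0$, and let $\sigma$ be the
ordering that defines $Q^*$. The entries of $Q^*$ lie in $\Delta^{-1}\mathbb Z$. The
expected costs $r_e=f_e+Q_e^*\cdot h_{j(e)}$ lie in $\Delta^{-2}\mathbb Z$ and
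satisfy $|r_e|\le2F$.

For variable $\alpha=1-\varepsilon$, let $v=(\mathrm{Id}-\alpha Q_g)^{-1}r_g$, where
$Q_g$ and $r_g$ collect the rows selected by $g^*$. By Lemma~\ref{lem:max}, the pair
is optimal at $\alpha$ if
\begin{equation}\label{eq:cert}
\sigma\text{ fits }v,\qquad\text{and}\qquad
v(x)\le r_e+\alpha Q_e^*\cdot v\quad\text{for all }e=(x,u)\in\K .
\end{equation}
These inequalities hold at $\alpha_0$.

The entries of $M=\Delta(\mathrm{Id}-\alpha Q_g)$ are integer polynomials in
$\varepsilon$, with total norm at most $3\Delta$ in each row. So every minor of $M$
has norm at most $(3\Delta)^n$. Also $\det M>0$ for $0<\alpha<1$, and
\[
\Delta^2\det(M)\,v=\Delta\operatorname{adj}(M)(\Delta^2r_g).
\]
The entries of this vector have coefficients divisible by $\Delta$ and norm at most
$W/5$. After multiplication by $\Delta^2\det M$, each inequality in \eqref{eq:cert}
therefore states that an integer polynomial in $\varepsilon$ of norm at most $W$ is
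nonnegative. On $0<\varepsilon\le1/W$ such a polynomial vanishes identically or has
the sign of its lowest nonzero coefficient. Hence \eqref{eq:cert} holds on all of
$[\alpha_0,1)$.

With $Q^*$ fixed, $g^*$ is thus Blackwell optimal in a finite control problem. With
$g^*$ fixed, the same holds for $Q^*$ in the maximizer's finite problem, whose
actions are $Q_e^*$ and the vertices of ${\bf B}_e$. The other points of ${\bf B}_e$
are mixtures of these actions. In finite problems, Blackwell optimal strategies are
average optimal \cite[Chapter 10]{Pu}. This gives both saddle point inequalities.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples have $k=1$, $S_1=\X$, $h_1=0$ and one control in each state.

\subsection{The Oscillation Formula}\label{sec:ex1}
Take two nominally absorbing states $0$ and $1$, with costs $0$ and $1$ and a common
radius $2\rho>0$. The minimax value at state $1$ is $1/(1-\alpha)$, the largest
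possible discounted cost. Replacing \eqref{eq:max} by the oscillation formula of
Remark~\ref{rem:osc} gives $1/(1-\alpha)+\alpha\rho/(1-\alpha)^2$ instead. So the
mass condition in that remark cannot be omitted.

\subsection{Unequal Radii}
Take $\X=\{1,2,3\}$, $\alpha=1/2$, costs $(1,0,3)$ and radii $(0,2,1)$. Nominally,
states $1$ and $2$ are absorbing, and state $3$ moves to each of them with
probability $1/2$. Then
\[
v_\theta=\big(2,\ \theta,\ 3+\tfrac12\theta+\tfrac14\max\{2,\theta\}\big).
\]
At state $3$ the maximizer removes the mass of state $2$ if $\theta<2$, and that of
state $1$ if $\theta>2$. The procedure of Lemma~\ref{lem:fixed} settles this
comparison without knowing $\theta^*$: since $\Phi(2)=9/4>2$, we have $\theta^*>2$.
Solving on the resulting affine piece gives $\theta^*=12/5$ and
$v_\infty=(2,12/5,24/5)$. Sorting by the nominal values $(2,0,7/2)$ would remove the
wrong mass and give only $14/3$ at state $3$.

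\section{Conclusions}
For finite models, the minimax dynamic programming equation under total variation
ambiguity can be solved exactly in strongly polynomial time, for arbitrary radii and
discount factor. The result allows any fixed number of profiles of supports and
next-state costs. For rational data it extends to Blackwell and average cost
optimality. The degree of the polynomial is large and grows quickly with the number
of profiles, so we make no claim of practical speed. A strongly polynomial bound for
an unbounded number of profiles remains open.

\end{document}
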